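\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Long steps for SRKCD]{Long steps for SRKCD: a sharp step size restriction for nonlinear stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

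\begin{abstract}
The stochastic Runge--Kutta--Chebyshev descent (SRKCD) method with $s$ stages is linearly stable for step sizes of order $s^2/L$. Its convergence theorem for strongly convex objectives, due to Stillfjord and Williamson, only covers step sizes below $1/L$. We prove the same sublinear rate under a restriction that grows with $s$. Under their assumptions, the curvature of the objective limits the step size to order $s/L$. If the derivatives of orders $3$ to $r$ are bounded, the limit grows like $s^{2-2/r}$. The rate then holds in expectation for bounded noise, and outside an event of controlled probability in general. The noise imposes two further limits, which are absent for unbiased gradient approximations with bounded error. Examples show that every term in the restriction is optimal for our one-step estimate, up to constants. In particular, beyond the curvature limit the method can stall at a non-optimal point even with exact gradients.
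\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the problem
\begin{equation*}
  \min_w F(w),
\end{equation*}
where $F$ is $c$-strongly convex with an $L$-Lipschitz gradient, and where only random approximations $g(\xi,w)$ of $\nabla F(w)$ can be evaluated. The minimizer $w_*$ is the equilibrium of the gradient flow $\dot w=-\nabla F(w)$. The explicit Euler method with $g$ in place of $\nabla F$ is stochastic gradient descent (SGD), whose step size is limited by $2/L$. On linear problems, the Runge--Kutta--Chebyshev (RKC) method with $s$ stages raises this limit to about $2s^2/L$, see~\cite{HV,HS}.

Stillfjord and Williamson~\cite{SW} turned RKC into a stochastic optimization method, SRKCD, by using one sample $\xi_k$ in all stages of step $k$. Their main result~\cite[Theorem~2.6 and Corollary~3.5]{SW} gives $\E[F(w_k)-F(w_*)]=\cO(1/k)$ for the step sizes $\alpha_k=\beta/(k+\gamma)$. It is proved for a class of Runge--Kutta methods that contains explicit Euler, and its hypotheses force $\alpha_1<1/L$ for every $s$. They doubted that convergence could be proved under a condition that is close to sharp and shows the advantage of having many stages~\cite[Section~3.4]{SW}.

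The results on long Chebyshev steps in optimization that we know of stay close to the quadratic case. Eftekhari, Vandereycken, Vilmart and Zygalakis~\cite{EVVZ} analyze the deterministic method on quadratics, and a partitioned variant on small perturbations of quadratics. They ask whether their rates extend to all smooth strongly convex functions. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT} find the realizations of the Chebyshev polynomial that are least sensitive to gradient errors on a quadratic.

More is known for momentum methods with exact gradients. The heavy-ball method converges globally under the step size condition of~\cite{GFJ}, and it may cycle for more aggressive parameters~\cite{GTD,LRP}. Accelerated rates for a method based on restarted Hamiltonian dynamics are proved in~\cite{WSFMWW}. The work closest to ours in technique is~\cite{Verlet}. It uses modified energies of the Verlet scheme to show that the heavy-ball method with constant parameters halves the error in $\cO(\kappa^{3/4})$ iterations, $\kappa=L/c$, when the Hessian is Lipschitz continuous. Under factorial bounds on all derivatives it obtains $\cO(\sqrt\kappa(1+\log\kappa))$. The initial error and the derivative bounds are held fixed in both results.

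Our main contribution is a convergence theorem of the kind doubted in~\cite{SW}, for the unmodified SRKCD method. We obtain the rate $\cO(1/k)$, for the same range of $\beta$, provided that
\begin{equation}\label{eq:restriction}
  \alpha_1\le\bar\alpha:=\eta\min\bigg\{\frac{s^2}{L(1+\Lambda s)^{2/r}},\ \frac{\mu}{LM_V},\ \frac1\delta,\ \frac1c\bigg\}.
\end{equation}
Here $r\ge2$ is the order of smoothness of $F$, the number $\Lambda\in[0,1]$ measures how far $F$ is from being quadratic, and $\eta>0$ depends only on $r$ and the damping parameter. The numbers $\mu$, $M_V$ and $\delta$ describe the noise. The two terms containing them are infinite when $g$ is unbiased with bounded error.

The case $r=2$, $\Lambda=1$ needs no assumption beyond those of~\cite{SW}, and the first term is then of order $s/L$. For $r\ge3$ and $\Lambda>0$ it grows like $s^{2-2/r}$, faster than the cost of a step. For quadratics it equals $s^2/L$. When $r\ge3$ and the noise is unbounded, we have to exclude an event whose probability we estimate. We also prove that the first term is optimal up to a constant, uniformly in $s$ and $\Lambda$, and that none of the others can be relaxed in the underlying one-step estimate. As a by-product, the question of~\cite{EVVZ} has a negative answer for every fixed damping.

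The proof views the stages as a weakly damped Verlet trajectory started from rest. As in~\cite{Verlet}, we control it with a modified energy, a classical tool of backward error analysis~\cite{BG,HLW}. Two features of SRKCD require further arguments. First, the friction vanishes at the beginning of each step, and a step may remove only a tiny part of the energy. The discretization errors must therefore be compared with that part and not with the total energy. Second, the stages depend on the sample, so the gradient errors within a step are neither centered nor independent. We handle both by a pathwise estimate based on a discrete virial identity.

Section~\ref{sec:analysis} states the assumptions, bounds a single step and proves the convergence theorem. Section~\ref{sec:sharp} contains the matching examples, and Section~\ref{sec:conclusions} our conclusions. Three technical lemmas are proved in Appendix~\ref{sec:aux}.

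\section{SRKCD error analysis}\label{sec:analysis}

We use the Euclidean norm on $\R^d$ and the induced norm on multilinear forms. The samples $\xi_1,\xi_2,\dots$ are independent copies of a random variable $\xi$, and $g$ is jointly measurable. The first four assumptions are taken from~\cite{SW}, where the moment conditions follow~\cite{BCN}.

\begin{assumption}\label{ass:L}
$F\colon\R^d\to\R$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:c}
There is a $c>0$ such that, for all $u,v\in\R^d$,
\begin{equation*}
F(u)\ge F(v)+\inner{\nabla F(v)}{u-v}+\tfrac c2\norm{u-v}^2 .
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:g}
Almost surely, $g(\xi,\cdot)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:moments}
There are $\mu>0$, $M\ge0$ and $M_G\ge\mu^2$ such that, for all $w$,
\begin{equation*}
\inner{\nabla F(w)}{\E[g(\xi,w)]}\ge\mu\norm{\nabla F(w)}^2,\qquad
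\E[\norm{g(\xi,w)}^2]\le M+M_G\norm{\nabla F(w)}^2 .
\end{equation*}
\end{assumption}

The field $g(\xi,\cdot)$ need not be monotone, or even a gradient. We write $\zeta(\xi,w)=g(\xi,w)-\nabla F(w)$ for its error. Expanding the square gives
\begin{equation}\label{eq:variance}
\E[\norm{\zeta(\xi,w)}^2]\le M+M_V\norm{\nabla F(w)}^2,\qquad M_V:=M_G-2\mu+1\ge(1-\mu)^2 .
\end{equation}
Let $\delta\in[0,2L]$ be any number such that, almost surely, for all $u$ and $v$,
\begin{equation}\label{eq:delta}
\norm{\zeta(\xi,u)}\le\norm{\zeta(\xi,v)}+\delta\norm{u-v}+\big(M+M_V\norm{\nabla F(u)}^2\big)^{1/2}.
\end{equation}
This is not an extra hypothesis. Any Lipschitz constant of $\zeta(\xi,\cdot)$ will do, so $\delta=2L$ is always possible. We may take $\delta=0$ if~\eqref{eq:variance} holds pathwise, that is, if almost surely
\begin{equation}\label{eq:bounded}
\norm{\zeta(\xi,w)}^2\le M+M_V\norm{\nabla F(w)}^2\quad\text{for all }w .
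\end{equation}

The last assumption records any additional smoothness. Its first alternative imposes no condition on the problem.

\begin{assumption}\label{ass:r}
One of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $r=2$, $\Lambda=1$ and $\Theta=\infty$;
\item $r\ge3$ is an integer, $\Lambda\in[0,1]$, $\Theta\in(0,\infty)$, $F\in C^r(\R^d)$ and
\begin{equation*}
\norm{\nabla^iF(w)}\le\Lambda L\,(L/\Theta)^{(i-2)/2},\qquad 3\le i\le r,\quad w\in\R^d .
\end{equation*}
\end{enumerate}
\end{assumption}

One should think of $\Theta$ as the largest error $F(w)-F(w_*)$ that the method will meet. If the derivatives of orders $3$ to $r$ are bounded, then (ii) holds for any given $\Theta$ after increasing $L$ if necessary. For example, consider logistic regression on a finite data set, with a quadratic penalty and uniformly sampled batches. Then (ii) is available for every $r$, and~\eqref{eq:bounded} holds with $\mu=1$, $M_V=0$ and a suitable $M$.

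We now recall the method. Fix a damping parameter $\epsilon>0$, let $T_j$ be the Chebyshev polynomials, and put
\begin{equation*}
\omega_0=1+\frac{\epsilon}{s^2},\qquad \omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)},\qquad \tau_j=T_j(\omega_0).
\end{equation*}
One step from $w$, with step size $\alpha$ and sample $\xi$, returns $w^+=x_s$, where
\begin{equation}\label{eq:SRKCD}
\begin{aligned}
x_0&=w,\qquad \tau_1x_1=\omega_0x_0-\omega_1\alpha\, g(\xi,x_0),\\
\tau_{j+1}x_{j+1}&=2\omega_0\tau_jx_j-\tau_{j-1}x_{j-1}-2\omega_1\alpha\,\tau_j\,g(\xi,x_j),\qquad j\ge1 .
\end{aligned}
\end{equation}
SRKCD starts from a deterministic $w_1$ and obtains $w_{k+1}$ from $w_k$ by one such step with $\alpha_k$ and $\xi_k$.

Throughout, $C$ denotes a positive constant that depends only on $\epsilon$ and $r$ and may change between occurrences. From here on, the same applies to the constants implied by $\cO$ and $\asymp$. In particular, they are independent of $s$ and $d$. We set $1/0=\infty$.

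\subsection{Preliminary results}

Let $\Delta(w)=F(w)-F(w_*)$. We will use the standard inequalities
\begin{equation}\label{eq:standard}
\begin{gathered}
F(u)\le F(v)+\inner{\nabla F(v)}{u-v}+\tfrac L2\norm{u-v}^2,\\
2c\Delta(w)\le\norm{\nabla F(w)}^2\le2L\Delta(w).
\end{gathered}
\end{equation}
The method commutes with the rescaling that replaces $F(w)$, $g(\xi,w)$ and $\alpha$ by $F(\lambda w)/(L\lambda^2)$, $g(\xi,\lambda w)/(L\lambda)$ and $\alpha L$. This divides $L$, $c$ and $\delta$ by $L$, divides $M$ by $(L\lambda)^2$ and divides $\Theta$ by $L\lambda^2$. It leaves $\mu$, $M_V$ and $\Lambda$ unchanged. We may therefore pass to the \emph{normalized} problem, in which $L=1$ and, if $r\ge3$, also $\Theta=1$.

Consider one step and write $g_j=g(\xi,x_j)$, $G_j=\nabla F(x_j)$ and $\zeta_j=g_j-G_j$. For the analysis only, we continue~\eqref{eq:SRKCD} up to $x_{s+1}$. Define
\begin{equation*}
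h=\sqrt{2\omega_1\alpha},\qquad \cT=sh,\qquad u_j=(x_{j+1}-x_j)/h .
\end{equation*}
Since $2\omega_0\tau_j=\tau_{j+1}+\tau_{j-1}$, the method reads
\begin{equation}\label{eq:velocity}
\tau_1u_0=-\tfrac h2g_0,\qquad \tau_{j+1}u_j=\tau_{j-1}u_{j-1}-h\tau_jg_j,\quad 1\le j\le s .
\end{equation}
This describes a particle with velocity $u_j$ that moves for a time $\cT$ under the force $-g$ and a weak friction. With $m_0=\frac12$ and $m_j=\tau_j^2$ for $j\ge1$, we get
\begin{equation}\label{eq:summed}
\tau_n\tau_{n+1}u_n=-h\sum_{j=0}^nm_jg_j,\qquad 0\le n\le s .
\end{equation}
Summation by parts now gives a discrete form of the virial identity of mechanics: for every $y\in\R^d$,
\begin{equation}\label{eq:virial}
h\sum_{j=0}^nm_j\inner{g_j}{x_j-y}=-\tau_n\tau_{n+1}\inner{u_n}{x_n-y}+h\sum_{j=0}^{n-1}\tau_j\tau_{j+1}\norm{u_j}^2 .
\end{equation}
We also need the following coefficients, and a seminorm on real sequences $a=(a_j)$:
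\begin{equation*}
\ell_j=\frac{\tau_{j+1}}{\tau_{j-1}},\quad b_j=\frac{\ell_j^2-1}2,\quad q_n=\frac{1}{\tau_n\tau_{n+1}}\sum_{j=0}^nm_j,\quad |a|_*^2=\frac12a_s^2+\sum_{j=1}^sb_ja_j^2 .
\end{equation*}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:coeff}
The coefficients have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $1=\tau_0\le\dots\le\tau_{s+1}\le C$, and $\tau_j-\tau_i\ge1/C$ whenever $j-i\ge s/10$.
\item $\cT^2\asymp\alpha$, and $b_j\asymp\ell_j-1\asymp j/s^2$ for $1\le j\le s$.
\item $h^2\sum_{n=0}^{s-1}q_n=\alpha\le h^2|q|_*^2$.
\end{enumerate}
\end{lemma}

For $z=(x,u)\in\R^d\times\R^d$, define the undamped Verlet map, the energy and the size of the state by
\begin{gather*}
\Phi(z)=\big(x+hu,\ u-h\nabla F(x+hu)\big),\qquad H(z)=F(x)+\tfrac12\norm u^2,\\
N(z)=\big(\norm u^2+\norm{\nabla F(x)}^2\big)^{1/2}.
\end{gather*}
We need a modified energy whose errors are quadratic in $N$, which can be far smaller than $(H-F(w_*))^{1/2}$.

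\begin{lemma}\label{lem:modified}
Let Assumptions~\ref{ass:L}, \ref{ass:c} and~\ref{ass:r} hold for a normalized problem, and let $h\le1$. There is a function $\tilde H=H+\cR$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\cR(z)|\le ChN(z)^2$;
\item $|\cR(x,u)-\cR(x,u')|\le Ch\big(N(x,u)+N(x,u')\big)\norm{u-u'}$;
\item $|\tilde H(\Phi(z))-\tilde H(z)|\le C\Lambda h^rN(z)^2$, provided that $r=2$ or $N(z)\le3$.
\end{enumerate}
\end{lemma}

\subsection{Bound on a single step}

We call a step \emph{short} if $\alpha L\le1/24$, and \emph{long} otherwise. As in~\cite{SW}, a short step is treated as a perturbation of SGD.

\begin{lemma}\label{lem:short}
Let Assumptions~\ref{ass:L}--\ref{ass:moments} hold. If $\alpha L\le1/24$ and $\alpha LM_V\le\mu/12$, then
\begin{equation*}
\E[\Delta(w^+)]\le(1-\alpha\mu c)\Delta(w)+3\alpha^2LM .
\end{equation*}
\end{lemma}

\begin{proof}
By~\eqref{eq:summed} and Lemma~\ref{lem:coeff}(iii), $x_0-x_n$ is a nonnegative combination of $g_0,\dots,g_{n-1}$ whose coefficients sum to at most $\alpha$ for $n\le s$, with equality for $n=s$. Thus $R=\max_{n\le s}\norm{x_n-x_0}$ satisfies $R\le\alpha(\norm{g_0}+LR)$. It follows that $R\le2\alpha\norm{g_0}$ and $\norm{x_s-x_0+\alpha g_0}\le2\alpha^2L\norm{g_0}$. By~\eqref{eq:standard} and Young's inequality,
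\begin{equation*}
F(x_s)\le F(x_0)-\alpha\inner{G_0}{g_0}+\alpha^2L\big(\norm{G_0}^2+3\norm{g_0}^2\big).
\end{equation*}
Since $\alpha L(1+3M_G)\le\alpha L(3M_V+6\mu)\le\mu/2$, the expectation of the right-hand side is at most $F(x_0)-\frac12\alpha\mu\norm{G_0}^2+3\alpha^2LM$. Now use~\eqref{eq:standard} again.
\end{proof}

For long steps we prove a pathwise estimate.

\begin{lemma}\label{lem:long}
There is a $\rho\in(0,1/8]$, depending only on $\epsilon$ and $r$, with the following property. Let Assumptions~\ref{ass:L}--\ref{ass:r} hold for a normalized problem, and fix a sample satisfying~\eqref{eq:delta}. Suppose that $\alpha>1/24$ and
\begin{equation}\label{eq:small}
h\le\rho,\qquad \Lambda sh^r\le\rho,\qquad \delta\cT^2+\cT\sqrt{M_V}\le\rho,\qquad \alpha c\le\rho^2 .
\end{equation}
Put $\Delta_0=\Delta(x_0)$ and $Y=\cT(\norm{\zeta_0}+\sqrt M)/\rho$. If $r=2$ or $4\Delta_0+Y^2\le9$, then
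\begin{equation}\label{eq:pathwise}
\Delta(x_s)\le\big(1-\tfrac54\alpha c\big)\Delta_0-\rho\norm{G_0}^2+Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\rho$, which we decrease finitely many times. Note that $\cT\ge1/C$, and hence $1/s=h/\cT\le C\rho$. For $n\le s$, let
\begin{equation*}
z_n=(x_n,u_n),\qquad A_n=\max_{j\le n}N(z_j),\qquad S_n=A_n+Y .
\end{equation*}
We have $\norm{x_i-x_j}\le\cT A_n$ for $i,j\le n$. Therefore~\eqref{eq:delta} and~\eqref{eq:small} give
\begin{equation}\label{eq:noise}
\cT\norm{\zeta_j}\le\rho Y+\big(\delta\cT^2+\cT\sqrt{M_V}\big)A_n\le\rho S_n,\qquad j\le n .
\end{equation}

\emph{Step 1: energy balance.} We claim that, for $0\le n\le s$,
\begin{equation}\label{eq:energy}
\Big|H(z_n)+\sum_{j=1}^nb_j\norm{u_j}^2-F(x_0)\Big|\le C\rho S_n^2 .
\end{equation}
For $n=0$ this follows from $\norm{u_0}\le h\norm{g_0}\le C\rho S_0$. Let $n\ge1$, and suppose for the moment that $r=2$ or $A_{n-1}\le3$. For $1\le j\le n$ we have $\Phi(z_{j-1})=(x_j,\hat u_j)$ with $\hat u_j=u_{j-1}-hG_j$. By~\eqref{eq:velocity}, \eqref{eq:noise} and Lemma~\ref{lem:coeff},
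\begin{equation*}
\hat u_j-\ell_ju_j=h\Big(\frac{\tau_j}{\tau_{j-1}}-1\Big)G_j+h\frac{\tau_j}{\tau_{j-1}}\zeta_j=\cO(\rho S_n/s).
\end{equation*}
Consequently
\begin{equation*}
\tfrac12\norm{\hat u_j}^2=\big(\tfrac12+b_j\big)\norm{u_j}^2+\cO(\rho S_n^2/s),\qquad \norm{\hat u_j-u_j}\le CS_n/s .
\end{equation*}
By Lemma~\ref{lem:modified}(ii) and (iii) and by~\eqref{eq:small}, both $\cR(x_j,\hat u_j)-\cR(z_j)$ and $\tilde H(x_j,\hat u_j)-\tilde H(z_{j-1})$ are $\cO(\rho S_n^2/s)$. Hence
\begin{equation*}
\tilde H(z_j)+b_j\norm{u_j}^2=\tilde H(z_{j-1})+\cO(\rho S_n^2/s).
\end{equation*}
Summing over $j$ and using Lemma~\ref{lem:modified}(i) at both ends gives~\eqref{eq:energy}.

It remains to remove the proviso on $A_{n-1}$. By~\eqref{eq:standard}, $N^2\le2(H-F(w_*))$. If~\eqref{eq:energy} holds for all indices up to $n$, we thus have $A_n^2\le2\Delta_0+C\rho(A_n^2+Y^2)$. For small $\rho$ this implies $A_n^2\le4\Delta_0+Y^2$. So $A_n\le3$ when $r\ge3$, and the claim follows by induction.

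From now on, write $A=A_s$, $S=S_s$ and
\begin{equation*}
W=\tfrac12\norm{u_s}^2+\sum_{j=1}^sb_j\norm{u_j}^2\le CS^2 .
\end{equation*}
This is the energy lost to friction, plus the kinetic energy discarded at the end of the step. We bound it from below in two ways.

\emph{Step 2: $W$ controls the whole trajectory.} Choose $i$ with $N(z_i)=A$ and put $y=x_i-G_i$. By~\eqref{eq:standard} and~\eqref{eq:energy},
\begin{align*}
F(y)&\le H(z_i)-\tfrac12A^2\le F(x_0)-\tfrac12A^2+C\rho S^2,\\
F(x_j)&\ge F(x_0)-W-\tfrac12\norm{u_j}^2-C\rho S^2,\qquad 0\le j\le s .
\end{align*}
Moreover, $\norm{x_j-y}\le(\cT+1)A\le C\cT A$. Convexity and~\eqref{eq:noise} yield
\begin{equation*}
\inner{g_j}{x_j-y}\ge F(x_j)-F(y)-C\rho S^2\ge\tfrac12A^2-W-\tfrac12\norm{u_j}^2-C\rho S^2 .
\end{equation*}
We insert this in~\eqref{eq:virial} with $n=s$ and divide by $\cT$. Since $\cT\le h\sum_{j=0}^sm_j\le C\cT$ and $\norm{u_s}^2\le2W$, we obtain
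\begin{equation*}
A^2\le C\big(W+U+A\sqrt W+\rho S^2\big),\qquad U:=\frac1s\sum_{j=0}^s\norm{u_j}^2 .
\end{equation*}
For $t\in(0,1)$, we split the sum at $j=ts$ and use $b_j\asymp j/s^2$ to get $U\le(t+1/s)A^2+CW/t$. Take $t$ to be a small constant and apply Young's inequality to $A\sqrt W$. Then $A^2\le CW+C\rho S^2$. As $S^2\le2A^2+2Y^2$, for small $\rho$ we arrive at
\begin{equation}\label{eq:W1}
S^2\le C(W+Y^2).
\end{equation}

\emph{Step 3: $W$ controls the error.} We claim that
\begin{equation}\label{eq:W2}
\tfrac32\alpha c\Delta_0\le W+C\rho S^2 .
\end{equation}
If $S^2\ge\rho\Delta_0$, this follows from $\alpha c\le\rho^2$. Suppose that $S^2<\rho\Delta_0$, and put
\begin{equation*}
R=\max_{j\le s}\norm{x_j-w_*}>0,\qquad Q=\Delta_0+\tfrac c2R^2\ge R\sqrt{2c\Delta_0}.
\end{equation*}
By~\eqref{eq:energy}, $\Delta(x_j)\ge\Delta_0-CS^2\ge\Delta_0-C\rho Q$. Also, $\norm{x_j-w_*}^2\ge R^2-2R\cT S$ and $c\cT^2\le C\rho$. Strong convexity and~\eqref{eq:noise} therefore give
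\begin{equation*}
\inner{g_j}{x_j-w_*}\ge\Delta(x_j)+\tfrac c2\norm{x_j-w_*}^2-R\norm{\zeta_j}\ge Q-C\rho Q-C\rho RS/\cT .
\end{equation*}
Now use~\eqref{eq:virial} with $y=w_*$. Its last sum contributes at most $C\cT S^2\le C\rho\cT Q$, and $hq_n\le C\cT$. Hence, for every $n\le s$,
\begin{equation*}
(hq_n-C\rho\cT)\,Q/R\le\norm{u_n}+C\rho S .
\end{equation*}
We may replace $Q/R$ by $\sqrt{2c\Delta_0}$ here, since the resulting inequality is trivial if the bracket is negative. Thus
\begin{equation*}
hq_n\sqrt{2c\Delta_0}\le\norm{u_n}+C\rho\big(S+\sqrt{\alpha c\Delta_0}\big).
\end{equation*}
Apply $|\cdot|_*$ to both sides. The sequence $(\norm{u_n})$ has seminorm $\sqrt W$, and the constant sequence $1$ has seminorm at most $C$. By Lemma~\ref{lem:coeff}(iii),
\begin{equation*}
(\sqrt2-C\rho)\sqrt{\alpha c\Delta_0}\le\sqrt W+C\rho S .
\end{equation*}
For small $\rho$, squaring and using $W\le CS^2$ proves~\eqref{eq:W2}.

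\emph{Step 4: conclusion.} By~\eqref{eq:energy}, $\Delta(x_s)\le\Delta_0-W+C\rho S^2$. We apply~\eqref{eq:W2} to $\frac56W$ and~\eqref{eq:W1} to $\frac16W$, which gives
\begin{equation*}
\Delta(x_s)\le\big(1-\tfrac54\alpha c\big)\Delta_0-(1/C-C\rho)S^2+Y^2 .
\end{equation*}
Since $S\ge\norm{G_0}$, this implies~\eqref{eq:pathwise} for small $\rho$.
\end{proof}

The two regimes combine into one estimate.

\begin{proposition}\label{prop:step}
There are $\eta\in(0,1/480]$ and $K\ge3$, depending only on $\epsilon$ and $r$, with the following property. Under Assumptions~\ref{ass:L}--\ref{ass:r}, let $0<\alpha\le\bar\alpha$ with $\bar\alpha$ as in~\eqref{eq:restriction}. Then, for every $w\in\R^d$,
\begin{equation}\label{eq:step}
\E\big[\min\{\Delta(w^+),\Theta\}\big]\le(1-\alpha\mu c)\Delta(w)+K\alpha\min\{1,\alpha L\}M .
\end{equation}
For a short step, the truncation at $\Theta$ can be omitted. For a long step under~\eqref{eq:bounded}, we have almost surely
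\begin{equation}\label{eq:step_as}
\min\{\Delta(w^+),\Theta\}\le(1-\alpha c)\Delta(w)+K\alpha M .
\end{equation}
\end{proposition}

\begin{proof}
Short steps are covered by Lemma~\ref{lem:short}, so we normalize and assume $\alpha>1/24$. Then $(1-\mu)^2\le M_V\le24\eta\mu\le\mu/20$, which forces $\mu\le5/4$. From $\cT^2\asymp\alpha$ and $\alpha\le\bar\alpha$ we get
\begin{equation*}
h^r(1+\Lambda s)\le(C\eta)^{r/2},\qquad \cT^2(\delta+M_V)\le C\eta,\qquad \alpha c\le\eta .
\end{equation*}
With $\rho$ from Lemma~\ref{lem:long}, we choose $\eta$ so small that~\eqref{eq:small} holds and $2\cT^2M_V\le\rho^3$.

Let $X$ be the right-hand side of~\eqref{eq:pathwise}. Since $\norm{G_0}^2\le2\Delta_0$ and $\rho\le1/8$, we have $X\ge\frac12\Delta_0+Y^2$. If $r\ge3$ and $4\Delta_0+Y^2>9$, it follows that $X>1=\Theta$. In all other cases Lemma~\ref{lem:long} applies. Thus $\min\{\Delta(w^+),\Theta\}\le X$ almost surely.

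Finally, $Y^2\le2\cT^2(\norm{\zeta_0}^2+M)/\rho^2$. For a suitable $K$, \eqref{eq:variance} gives
\begin{equation*}
\E[Y^2]\le4\cT^2M/\rho^2+\rho\norm{G_0}^2\le\tfrac1{24}K\alpha M+\rho\norm{G_0}^2 .
\end{equation*}
This proves~\eqref{eq:step}. Under~\eqref{eq:bounded} the same bound holds for $Y^2$ itself, which proves~\eqref{eq:step_as}.
\end{proof}

\subsection{Convergence proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:L}--\ref{ass:r} hold, and let $\eta$ and $K$ be as in Proposition~\ref{prop:step}. Run SRKCD with any number $s\ge1$ of stages and with $\alpha_k=\frac{\beta}{k+\gamma}$, where $\gamma>0$, $\beta>\frac1{c\mu}$ and $\alpha_1$ satisfies~\eqref{eq:restriction}. Put
\begin{equation*}
\nu=\max\Big\{\frac{KL\beta^2M}{\beta\mu c-1},\ (\gamma+1)\Delta(w_1)\Big\}.
\end{equation*}
\begin{enumerate}[label=(\roman*)]
\item Suppose that $r=2$, or that~\eqref{eq:bounded} holds and $\Theta>\max\{\Delta(w_1),KM/c\}$. Then
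\begin{equation}\label{eq:main}
\E[F(w_k)-F(w_*)]\le\frac{\nu}{k+\gamma},\qquad k=1,2,\dots
\end{equation}
\item If $r\ge3$, then without these extra conditions there is an event $\cA$ such that $\E[\mathbf 1_{\cA}(F(w_k)-F(w_*))]\le\nu/(k+\gamma)$ for all $k$, and
\begin{equation*}
\mathbb P(\cA)\ge1-\frac1\Theta\Big(\Delta(w_1)+KM\sum_{k=1}^\infty\alpha_k\min\{1,\alpha_kL\}\Big).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
The step size condition of~\cite[Theorem~2.6]{SW} implies that $\alpha_1L<2\mu/(2M_G+1)<1$. We always have $\bar\alpha L\ge\eta\mu/(M_G+1)$, because $\delta\le2L$, $c\le L$, $M_V\le M_G+1$ and $2\mu\le M_G+1$. So~\eqref{eq:restriction} is never more restrictive, up to a constant. When $M_V=\delta=0$, it is weaker by a factor of order at least $\min\{s^{2-2/r},L/c\}$. The constant $\nu$ does not depend on $s$. The proof also allows $s=s_k$ to vary, as long as each pair $(\alpha_k,s_k)$ satisfies the restriction. This covers the hybrid method with decreasing $s_k$ proposed in~\cite[Section~5]{SW}.
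\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cA_k$ be the event that $\Delta(w_{i+1})<\Theta$ for every long step $i<k$. It is determined by $\xi_1,\dots,\xi_{k-1}$. Put $\cA=\bigcap_k\cA_k$ and $E_k=\E[\mathbf 1_{\cA_k}\Delta(w_k)]$. We apply Proposition~\ref{prop:step} conditionally on $\xi_1,\dots,\xi_{k-1}$, without truncation if step $k$ is short, and integrate over $\cA_k$. This gives
\begin{equation}\label{eq:recursion}
E_{k+1}+\Theta\,\mathbb P(\cA_k\setminus\cA_{k+1})\le(1-\alpha_k\mu c)E_k+K\alpha_k\min\{1,\alpha_kL\}M .
\end{equation}
For $r=2$ the event $\cA$ is certain and the term with $\Theta$ is absent.

We have $\alpha_k\mu c\le4\eta<1$. For $\mu\le2$ this follows from $\alpha_kc\le\eta$. For $\mu>2$ it follows from $M_V\ge\mu^2/4$ and $\alpha_kLM_V\le\eta\mu$. We can now use the induction of~\cite[Theorem~4.7]{BCN}. By definition, $E_1\le\nu/(1+\gamma)$. If $E_k\le\nu/\hat k$ with $\hat k=k+\gamma$, then
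\begin{equation*}
E_{k+1}\le\Big(1-\frac{\beta\mu c}{\hat k}\Big)\frac{\nu}{\hat k}+\frac{(\beta\mu c-1)\nu}{\hat k^2}=\frac{\hat k-1}{\hat k^2}\,\nu\le\frac{\nu}{\hat k+1}.
\end{equation*}
Summing~\eqref{eq:recursion} over $k$ gives the bound on $\mathbb P(\cA)$. This proves (ii), and (i) for $r=2$.

In the remaining case of (i), note that all long steps precede all short ones. By~\eqref{eq:step_as} and induction, $\Delta(w_{k+1})\le\max\{\Delta(w_1),KM/c\}<\Theta$ almost surely for every long step $k$. Hence $\mathbb P(\cA)=1$.
\end{proof}

For $r\ge3$, the longer steps more than pay for the additional stages in the initial phase of the optimization.

\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{ass:L}--\ref{ass:r} and~\eqref{eq:bounded} hold with $\mu=1$, $M_V=0$ and $\Theta>\max\{\Delta(w_1),KM/c\}$. With $\kappa=L/c$, there is a stage number
\begin{equation*}
s=\cO\big(\sqrt\kappa+\Lambda^{1/(r-1)}\kappa^{r/(2r-2)}\big)
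\end{equation*}
for which the constant step size $\alpha=\eta/c$ gives
\begin{equation*}
\E[\Delta(w_k)]\le(1-\eta)^{k-1}\Delta(w_1)+KM/c .
\end{equation*}
\end{corollary}

\begin{proof}
Take $\delta=0$ and the least $s$ with $s^2\ge2\kappa$ and $s^{2-2/r}\ge2\kappa\Lambda^{2/r}$. Then $\bar\alpha=\eta/c$. As above, $\mathbb P(\cA)=1$, and we iterate~\eqref{eq:recursion}.
\end{proof}

The standard bound for SGD with step size $1/L$, see~\cite[Theorem~4.6]{BCN}, has a noise term of the same order $M/c$. It needs order $\kappa$ evaluations of $g$ to halve the transient term, whereas Corollary~\ref{cor:cost} needs $\cO(s)$. For $r=3$ the exponent $3/4$ is the one found in~\cite{Verlet} for the deterministic heavy-ball method.

\section{Sharpness of the step size restriction}\label{sec:sharp}

\subsection{Spurious fixed points}

We first show that the curvature term in~\eqref{eq:restriction} cannot be improved, even without noise. As in the construction of heavy-ball cycles in~\cite{GTD}, we prescribe an orbit and then fit a function to it. Here the orbit must start from rest, follow the Chebyshev coefficients, and be spread out enough to allow small higher derivatives.

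\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ and integer $r\ge2$ there is a $K'$ with the following property. Let $s\ge1$ and $\Lambda\in[0,1]$, with $\Lambda=1$ if $r=2$, and let
\begin{equation*}
\alpha\ge K's^2(1+\Lambda s)^{-2/r}.
\end{equation*}
Then there are a dimension $d$, a function $F\in C^\infty(\R^d)$ and a point $w_1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $F$ satisfies Assumptions~\ref{ass:L}, \ref{ass:c} and~\ref{ass:r} in normalized form with $c=1/200$, and $0<\Delta(w_1)\le1/2$;
\item SRKCD with $g=\nabla F$ and step size $\alpha$ gives $F(w_k)\ge F(w_1)$ for all $k$.
\end{enumerate}
If $\alpha$ lies inside the linear stability interval, that is, if $\omega_1\alpha<2\omega_0$, then $w_k=w_1$ for all $k$.
\end{theorem}

\begin{remark}
In this example $M=M_V=\delta=0$, and we are free to lower $c$ until $\alpha c\le\eta$. Only the first term of~\eqref{eq:restriction} is then violated, and with $\alpha_1=\alpha$ the bound~\eqref{eq:main} fails at $k=2$. The parameters in~\cite{EVVZ} satisfy $s\asymp\sqrt\kappa$ and $\alpha L\asymp s^2$. For fixed damping and all large $\kappa$, that method therefore fails to converge on some smooth strongly convex function. Finally, the dilation $\lambda^2F(\cdot/\lambda)$ keeps a spurious fixed point while its higher derivatives tend to zero as $\lambda\to\infty$, compare~\cite{GTD}. A level such as $\Theta$ is thus unavoidable for $r\ge3$.
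\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\omega_1\alpha\ge2\omega_0$, take $F(w)=w^2/2$ on $\R$ and $w_1=1$. Each step multiplies $w_k$ by $T_s(\omega_0-\omega_1\alpha)/\tau_s$, which has modulus at least one.

Otherwise $h^2<4\omega_0\le C$, while $h^r(1+\Lambda s)\ge(K'/C)^{r/2}$. By the choice of $K'$ we can therefore make $\Lambda sh^r$, and with it $s$ and $\cT=sh$, larger than any given constant. In particular, we may assume that $\omega_0\le2$, $h\le3$ and $s\ge40$.

\emph{Step 1: a quadratic with periodic oscillations.} Let $p=\lfloor\cT/40\rfloor\ge2$. For $p<n\le4p$ we have $h/40<n/s\le h/10$, so that for large $\cT$
\begin{equation*}
\lambda_n:=\frac{2(\omega_0-\cos(2\pi n/s))}{h^2}=\frac{2\epsilon}{\cT^2}+\frac{4\sin^2(\pi n/s)}{h^2}\in\Big[\frac1{100},\frac12\Big].
\end{equation*}
Put $B_0=\operatorname{diag}(\lambda_n)$ and
\begin{equation}\label{eq:ej}
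e_j=p^{-1/2}\big(\cos(2\pi nj/s)\big)_{n=p+1}^{4p}\in\R^{3p}.
\end{equation}
Then $\norm{e_j}\le\sqrt3$, $\norm{e_{j+1}-e_j}\le Ch$, $e_{s-j}=e_j$, and
\begin{equation}\label{eq:erec}
e_1=\big(\omega_0-\tfrac12h^2B_0\big)e_0,\qquad e_{j+1}+e_{j-1}=(2\omega_0-h^2B_0)e_j .
\end{equation}

\emph{Step 2: the orbit.} The curve $j\mapsto e_j$ retraces itself. To avoid self-intersections we use two copies of it, and restore the amplitude lost to friction at different times. Fix smooth nondecreasing functions $\varphi_1,\varphi_2\colon[0,1]\to[0,1]$ that rise from $0$ to $1$ within $[1/8,1/6]$ and $[1/3,3/8]$, respectively. In dimension $d=6p$, let $B=\operatorname{diag}(B_0,B_0)$ and
\begin{equation*}
a_j^{(l)}=1+(\tau_s-1)\varphi_l(j/s),\qquad x_j=\frac1{2\tau_j}\big(a_j^{(1)}e_j,\ a_j^{(2)}e_j\big),\qquad 0\le j\le s .
\end{equation*}
Then $x_s=x_0$. Set $\phi_0=0$, and define $\phi_j$ for $1\le j<s$ by
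\begin{equation*}
\tau_{j+1}x_{j+1}-2\omega_0\tau_jx_j+\tau_{j-1}x_{j-1}=-h^2\tau_j(Bx_j+\phi_j).
\end{equation*}
By this definition and the first identity in~\eqref{eq:erec}, the $x_j$ are the stages~\eqref{eq:SRKCD} for any $F$ with $\nabla F(x_j)=Bx_j+\phi_j$, $0\le j<s$. By the second identity, each block of $-2h^2\tau_j\phi_j$ equals
\begin{equation*}
(a_{j+1}-a_j)(e_{j+1}-e_{j-1})+(a_{j+1}-2a_j+a_{j-1})e_{j-1}=\cO(h/s+1/s^2).
\end{equation*}
Hence $\norm{\phi_j}\le C/(sh)$, and $\phi_j=0$ unless $j$ belongs to
\begin{equation*}
J=\big\{j:\ j/s\in[1/10,1/5]\cup[3/10,2/5]\big\}.
\end{equation*}

\emph{Step 3: separation.} We claim that for $j\in J$, the point $x_j$ has distance at least $h/C$ from the origin and from every $x_i$ with $i\ne j$. For the origin and for $i\ne s-j$, this follows from Lemma~\ref{lem:separation} applied to the first block, since $p/s\asymp h$.

For $i=s-j$ we have $e_i=e_j$ and $\norm{e_j}\ge1/C$, and both blocks of $2x_i$ equal $(\tau_s/\tau_{s-j})e_j$. If $j\le s/5$, the second block of $2x_j$ is $e_j/\tau_j$. If $j\ge3s/10$, its first block is $(\tau_s/\tau_j)e_j$. By Lemma~\ref{lem:coeff}(i),
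\begin{equation*}
\frac{\tau_s}{\tau_{s-j}}-\frac1{\tau_j}\ge\frac{\tau_s}{\tau_{s-j}}-1\ge\frac1C,\qquad \frac{\tau_s}{\tau_j}-\frac{\tau_s}{\tau_{s-j}}\ge\frac1C .
\end{equation*}
Since $h\le3$, the claim follows.

\emph{Step 4: the function.} By Step 3 there is a radius $R\asymp h$ for which the closed balls around the $x_j$, $j\in J$, are disjoint and contain neither the origin nor any other stage. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and let
\begin{equation*}
F(w)=\tfrac12\inner{Bw}{w}+\sum_{j\in J}\inner{\phi_j}{w-x_j}\,\chi\big(\norm{w-x_j}^2/R^2\big).
\end{equation*}
Then $\nabla F(x_j)=Bx_j+\phi_j$ for $0\le j<s$. The summands have disjoint supports, and the derivatives of $w\mapsto\chi(\norm w^2)$ have bounds independent of $d$. For $2\le i\le r$, the $i$th derivative of the sum therefore has norm at most
\begin{equation*}
C\max_j\norm{\phi_j}R^{1-i}\le\frac{C}{sh^i}\le\frac{3^rC}{sh^r}\le\frac{\Lambda}{200}
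\end{equation*}
once $K'$ is large. Thus the eigenvalues of $\nabla^2F$ lie in $[1/200,1]$, and Assumption~\ref{ass:r} holds. The minimizer is $w_*=0$. The point $w_1=x_0$ satisfies $w_2=x_s=w_1$ and $\Delta(w_1)=\frac12\inner{Bx_0}{x_0}\in(0,3/8]$.
\end{proof}

\subsection{The remaining terms}

The estimate~\eqref{eq:step} needs a bound on $\alpha c$, since its right-hand side is negative when $M=0$, $w\ne w_*$ and $\alpha\mu c>1$. This term is no obstacle to convergence, because $c$ may be replaced by any smaller positive number. The two noise terms cannot be relaxed by adding stages.

\begin{proposition}\label{prop:noise}
Let $F(w)=\frac12\norm w^2$, and let $s\ge1$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For every $M_V\in(0,1]$ there is a $g$ on $\R^2$ with this value of $M_V$ and with $L=\sqrt2$, $\mu=1$, $M=\delta=0$, such that $\norm{w^+}\ge2\norm w$ for every sample whenever $\alpha M_V\ge K''$. Here $K''$ depends only on $\epsilon$.
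\item For every $\alpha>0$ there are a dimension $d$ and a $g$ with $L=5$, $\delta=4$, $\mu=1$, $M=2$, $M_V=0$, such that the step from $w=w_*$ has $\E[\Delta(w^+)]\ge\alpha^2/4$.
\end{enumerate}
\end{proposition}

In (i) the method diverges once $\alpha LM_V$ exceeds a constant. In (ii) the estimate~\eqref{eq:step} with $r=2$ fails once $\alpha\delta>32K$, although the other three conditions can be met by increasing $s$ and lowering $c$.

\begin{proof}
(i) Identify $\R^2$ with $\mathbb C$ and let $g(\xi,w)=\lambda w$, where $\lambda=1+\mathrm i\xi\sqrt{M_V}$ and $\xi$ is a uniformly random sign. Then~\eqref{eq:bounded} holds with $M=0$, and $w^+=\cos(2s\vartheta)w/\tau_s$, where $\vartheta\in\mathbb C$ solves $\cos2\vartheta=\omega_0-h^2\lambda/2$. Equivalently,
\begin{equation*}
\sin^2\vartheta=\frac{h^2\lambda}4-\frac{\epsilon}{2s^2}.
\end{equation*}
We may assume $\alpha\ge1$, so that $1/s\le Ch$ and $|\sin\vartheta|\le Ch$. Taking imaginary parts,
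\begin{equation*}
\tfrac14h^2\sqrt{M_V}\le2|\sin\vartheta|\,|\operatorname{Im}\sin\vartheta|\le Ch\sinh|\operatorname{Im}\vartheta| .
\end{equation*}
Hence $|\cos2s\vartheta|\ge\sinh(2s|\operatorname{Im}\vartheta|)\ge2s\sinh|\operatorname{Im}\vartheta|\ge\sqrt{\alpha M_V}/C$, which proves (i).

(ii) Let $\xi=(\sigma,i)$ be uniform on $\{\pm1\}\times\{1,\dots,d\}$. With coordinates $w^i$ and unit vectors $\mathbf e_i$, define
\begin{equation*}
g(\xi,w)=w+\sigma\psi_i(w)\mathbf e_i,\qquad \psi_i(w)=\min\Big\{\sqrt d,\ 1+2\big(w^i-\max_{l\ne i}|w^l|\big)_+\Big\}.
\end{equation*}
Each $\psi_i$ is $4$-Lipschitz. At any point, at most one $\psi_i$ exceeds $1$, so $\E[\norm{\zeta(\xi,w)}^2]\le2$. This gives the stated parameters. If $\sigma=-1$, then $g(\xi,t\mathbf e_i)=-(1+t)\mathbf e_i$ for $0\le t\le(\sqrt d-1)/2$. For large $d$, the stages from $w=0$ are therefore $x_j=t_j\mathbf e_i$ with $1+t_j=T_j(\omega_0+\omega_1\alpha)/\tau_j$. Since $T_s$ is convex on $[1,\infty)$, we get $t_s\ge\omega_1\alpha T_s'(\omega_0)/\tau_s=\alpha$. This happens with probability $1/2$.
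\end{proof}

\section{Conclusions}\label{sec:conclusions}

The stages of SRKCD do permit longer steps on nonlinear stochastic problems, and the gain is determined by the smoothness of the objective. The curvature limit is $\alpha L\asymp s^2(1+\Lambda s)^{-2/r}$, with matching upper and lower bounds. It agrees with linear stability theory while $s\le1/\Lambda$ and grows more slowly afterwards. Noise that is proportional to the gradient, or that varies rapidly with $w$, imposes limits that further stages do not remove.

Sharpness is meant up to constants and uniformly in the dimension; the examples in Theorem~\ref{thm:lower} have $d\asymp\sqrt\alpha$. We have not computed $\eta$, so the results give scaling laws and not numerical step sizes. The constant must degenerate as $\epsilon\to0$, since the undamped method fails to converge on a quadratic already for $\alpha L=s^2(1-\cos(\pi/s))\le\pi^2/2$. Our argument uses convexity, and it does not extend the nonconvex results of~\cite{SW} to long steps.

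\appendix
\section{Auxiliary results}\label{sec:aux}

\subsection{Chebyshev polynomials}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Write $\omega_0=\cosh\theta$ with $\theta>0$. Then $2\sinh^2(\theta/2)=\epsilon/s^2$, so $s\theta\asymp1$. Parts (i) and (ii) follow from
\begin{equation*}
\tau_j=\cosh j\theta,\qquad \omega_1=\frac{\sinh\theta}{s\tanh s\theta},\qquad \ell_j-1=\frac{2\sinh(j\theta)\sinh\theta}{\tau_{j-1}},
\end{equation*}
together with $\tau_j-\tau_i\ge\cosh((j-i)\theta)-1$ for $j\ge i\ge0$.

The three-term recursion and its derivative give, by induction, the identity $T_{n+1}'T_n-T_{n+1}T_n'=2\sum_{j=0}^nm_j$ at the point $\omega_0$. Thus $2q_n=T_{n+1}'/T_{n+1}-T_n'/T_n$ there, and $2\sum_{n<s}q_n=1/\omega_1$. This is the equality in (iii).

Next, $\ell_jq_j=q_{j-1}+\tau_j/\tau_{j-1}\ge q_{j-1}+1$. Squaring gives
\begin{equation*}
b_jq_j^2+\tfrac12q_j^2-\tfrac12q_{j-1}^2\ge q_{j-1}.
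\end{equation*}
Summing over $1\le j\le s$, we obtain $|q|_*^2\ge\sum_{n<s}q_n$.
\end{proof}

\subsection{A modified energy}

We test the Verlet recursion against a central difference of high order. This is a discrete counterpart of the way almost-invariants of symmetric multistep methods are derived in~\cite{HL}.

\begin{proof}[Proof of Lemma~\ref{lem:modified}]
The map $\Phi$ is invertible. Put $(y_j,v_j)=\Phi^j(z)$, $\Gamma_j=\nabla F(y_j)$ and $N=N(z)$, so that
\begin{equation*}
y_{j+1}-y_j=hv_j,\qquad v_j-v_{j-1}=-h\Gamma_j .
\end{equation*}
Only indices in a range depending on $r$ will occur. Since $h\le1$ and $L=1$, induction on $|j|$ shows the following. The vectors $v_j$ and $\Gamma_j$ are $\cO(N)$, and they are $C$-Lipschitz as functions of $u$. The differences $y_j-y_0$, $v_j-v_0$ and $\Gamma_j-\Gamma_0$ are $\cO(hN)$, and they are $Ch$-Lipschitz as functions of $u$.

Let $m=\lfloor r/2\rfloor$, and let $a_1,\dots,a_m$ be the central difference weights, for which
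\begin{equation}\label{eq:central}
\sum_{i=1}^ma_i\big(f(i)-f(-i)\big)=f'(0)
\end{equation}
for every polynomial $f$ of degree at most $2m$. Note that $2m\ge r-1$ and $\sum_i2ia_i=1$. We define $\tilde H=\sum_{i=1}^ma_iH_i$, where
\begin{align*}
H_i(z)={}&\sum_{l=1-i}^{i}F(y_l)+\sum_{|l|<i}\inner{v_0}{v_l}-\sum_{l=1-i}^{-1}\inner{v_l}{v_{l+i}}\\
&-\frac12\sum_{l=1-i}^{0}\inner{\Gamma_{l+i}-\Gamma_l}{y_{l+i}-y_l}.
\end{align*}
Then $\cR=\sum_ia_i(H_i-2iH)$ is a fixed linear combination of terms of the forms
\begin{equation*}
F(y_l)-F(y_0),\qquad \inner{v_l-v_0}{v_n},\qquad \inner{\Gamma_n-\Gamma_l}{y_n-y_l}.
\end{equation*}
Each of these satisfies (i) and (ii) by the bounds above. For the first form we use $|F(y)-F(y')|\le(\norm{\nabla F(y)}+\norm{\nabla F(y')})\norm{y-y'}$, which follows from convexity.

For (iii), we compare $H_i$ at $z$ and at $\Phi^{-1}(z)$. The first and last sums telescope, and the two middle sums together contribute
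\begin{equation*}
\Big\langle v_0-v_{-1},\sum_{l=-i}^{i-1}v_l\Big\rangle=-\inner{\Gamma_0}{y_i-y_{-i}} .
\end{equation*}
With $\psi(y)=F(y)-F(y_0)-\frac12\inner{\nabla F(y)+\Gamma_0}{y-y_0}$, the result is
\begin{equation}\label{eq:defect}
\tilde H(z)-\tilde H(\Phi^{-1}(z))=\sum_{i=1}^ma_i\big(\psi(y_i)-\psi(y_{-i})\big).
\end{equation}
As $N\circ\Phi\le CN$, it suffices to bound this by $C\Lambda h^rN^2$, where we may assume $N\le C$ if $r\ge3$. For $r=2$ the bound follows from $|\psi(y)|\le\norm{y-y_0}^2$.

Let $r\ge3$, and let $D$ be the forward difference in $j$. We claim that
\begin{equation}\label{eq:differences}
\norm{D^ky_j}\le Ch^kN,\qquad 1\le k\le r .
\end{equation}
This is clear for $k\le2$. For $k\ge3$ we have $D^ky_j=-h^2D^{k-2}\Gamma_{j+1}$. Let $X$ be the polynomial of degree at most $k-2$ with $X(n)=y_n$ for $j+1\le n\le j+k-1$. By Newton's formula and the induction hypothesis, $\norm{X^{(l)}}\le Ch^lN$ on this interval for all $l\ge1$. The chain rule and $N\le C$ give $\norm{(\nabla F\circ X)^{(k-2)}}\le Ch^{k-2}N$. Since $D^{k-2}\Gamma_{j+1}$ is an average of this derivative, \eqref{eq:differences} follows.

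Now let $X$ interpolate $y_{-m},\dots,y_m$. By~\eqref{eq:differences}, $\norm{X^{(l)}}\le Ch^lN$ on $[-m,m]$ for all $l\ge1$. Let $P$ be $F$ minus its second-order Taylor polynomial at $y_0$. Since $\psi$ vanishes for quadratic functions,
\begin{equation*}
\psi(y)=P(y)-\tfrac12\inner{\nabla P(y)}{y-y_0}.
\end{equation*}
Along $X$ we have $\norm{\nabla P}\le C\Lambda N$ and $\norm{\nabla^iP}\le C\Lambda$ for $2\le i\le r$. The chain rule gives
\begin{equation*}
|(P\circ X)^{(r)}|\le C\Lambda h^rN^2,\qquad \norm{(\nabla P\circ X)^{(l)}}\le C\Lambda h^lN,\quad 0\le l\le r-1 .
\end{equation*}
Expand $P\circ X$ to degree $r-1$ and $\nabla P\circ X$ to degree $r-2$ at $t=0$, and take the inner product of the latter with the polynomial $X(t)-y_0=\cO(hN)$. Both remainders, and all terms of degree at least $r$ in the product, contribute $\cO(\Lambda h^rN^2)$. Hence
\begin{equation*}
\psi(X(t))=f(t)+\cO(\Lambda h^rN^2),\qquad |t|\le m,
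\end{equation*}
for a polynomial $f$ of degree at most $r-1$. We have $f'(0)=0$, because $\nabla P(y_0)=0$ and $X(0)=y_0$. By~\eqref{eq:central}, the right-hand side of~\eqref{eq:defect} is $\cO(\Lambda h^rN^2)$.
\end{proof}

\subsection{Separation of cosine vectors}

\begin{lemma}\label{lem:separation}
Let $2\le p\le s$, define $e_j$ by~\eqref{eq:ej}, and let $s/10\le j\le2s/5$. Then $\norm{e_j}\ge1/C$. Moreover, $\norm{e_j-\lambda e_i}\ge p/(Cs)$ for all $\lambda\in\R$ and all $i\in\{0,\dots,s\}\setminus\{j,s-j\}$.
\end{lemma}

\begin{proof}
Put $t=2\pi j/s\in[\pi/5,4\pi/5]$. Since $|\cos nt|+|\cos(n+1)t|\ge\sin t$, the middle third $e=p^{-1/2}(\cos nt)_{n=2p+1}^{3p}$ of $e_j$ has norm at least $1/C$. This proves the first claim.

As $e_{s-i}=e_i$, we may assume that $t'=2\pi i/s\in[0,\pi]$. For $1\le q\le p$, the linear map
\begin{equation*}
(y_n)_{n=p+1}^{4p}\mapsto\big(y_{n+q}+y_{n-q}-2\cos(qt')y_n\big)_{n=2p+1}^{3p}
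\end{equation*}
has norm at most $4$. It annihilates $e_i$ and sends $e_j$ to $2(\cos qt-\cos qt')e$. Therefore
\begin{equation*}
\norm{e_j-\lambda e_i}\ge|\sin q\sigma_+|\,|\sin q\sigma_-|\,\norm e,
\end{equation*}
where $\sigma_+=(t+t')/2\in[\pi/10,9\pi/10]$ and $\sigma_-=|t-t'|/2\in[\pi/s,2\pi/5]$.

Let $q_0=\min\{p-1,\lfloor2\pi/(5\sigma_-)\rfloor\}\ge1$. Both $q=q_0$ and $q=q_0+1$ satisfy
\begin{equation*}
\min\{\pi(p-1)/s,\ \pi/5\}\le q\sigma_-\le4\pi/5,
\end{equation*}
so that $|\sin q\sigma_-|\ge p/(Cs)$. For at least one of them, $|\sin q\sigma_+|\ge\frac12\sin\sigma_+\ge1/C$.
\end{proof}

\end{document}
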